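# Hiring with Shortlist Quotas: A Geometric-Mean Law and a Critical Correlation under the Gaussian Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

A quota on an algorithm's shortlist does not fix the composition of the hires, because a manager still chooses among the shortlisted candidates. Parasurama and Ipeirotis showed that a parity quota loses force as the correlation $\theta$ between the two evaluations rises. We determine how much force it loses. In our model, $n_a$ applicants are cut to a shortlist of $n_s$ and then to $n_h$ hires. All groups have the same score distribution, and the two scores follow a Gaussian copula. Group shares are bounded below, at most half of each group is shortlisted, and at most half of the shortlist is hired. We prove that each group's expected share of hires is approximately a normalized geometric mean of its applicant share and its shortlist share, with an explicit weight. The error bound is uniform in $\theta$, allows a single hire, and vanishes as both stages become selective. The formula has a phase transition. If $n_a/n_h\to\infty$ and $\log(n_a/n_s)/\log(n_a/n_h)\to\theta_c^2\in(0,1)$, then the gain from parity for a minority of fixed share has a positive limit when $\theta<\theta_c$. When $\theta_c<\theta<1$, the gain is $(n_a/n_h)^{-(\theta-\theta_c)^2/(1-\theta^2)+o(1)}$. We also quantify the effects of pool size and of group differences in correlation.

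## 1 Introduction

Many employers pursue diversity by regulating who is considered for a job while leaving the final choice free. The Rooney Rule does this for interviews, and fairness-aware ranking does it for recruiter search (Geyik et al. 2019). A firm weighing such a policy needs to know the size of its effect. If women are 30% of the applicants and half of the shortlist, it matters whether they end up as 31% or 49% of the hires.

Parasurama and Ipeirotis (2023) identified a main determinant of this number: the correlation $\theta$ between the screener's score and the manager's score. They proved that, under a parity constraint, the chance of hiring a woman falls from one half at $\theta=0$ to the applicant share $p$ at $\theta=1$. Their proof covers a shortlist of two, one hire, and a mixture distribution chosen as a tractable substitute for the Gaussian copula. A later paper gives the same direction of change for Gaussian scores with threshold selection (Parasurama and Ipeirotis 2025). These results leave open where between the two endpoints a Gaussian hiring funnel lies.

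We answer this question under the Gaussian copula, for equally qualified groups. We assume that group shares are bounded below, that at most half of each group is shortlisted, and that at most half of the shortlist is hired. If group $g$ has a share $p_g$ of the applicants and a share $s_g$ of the shortlist, then its expected share of the hires is approximately

$$
\frac{p_g^{\kappa}s_g^{1-\kappa}}{\sum_j p_j^{\kappa}s_j^{1-\kappa}} .
$$

The weight $\kappa\in[0,1)$ is an explicit function of $\theta$ and the two selection rates. The error is at most $\kappa$ times a quantity that does not depend on $\theta$ and that vanishes as both selection rates go to zero.

This approximation is our first contribution. The second is a threshold that it reveals. In large funnels with two selective stages, the effect of parity already disappears at

$$
\theta_c=\sqrt{\frac{\log(n_a/n_s)}{\log(n_a/n_h)}} ,
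$$

which is below one. For example, with one hire and a shortlist of size $\sqrt{n_a}$, parity has no effect in the limit once $\theta\ge 1/\sqrt2$. We find the size of the gain from parity below, near and above this threshold.

Our third contribution concerns the other two parameters of the original model. With the shortlist and the number of hires fixed, and $0<\theta<1$, the distance from parity has order $(\log n_a)^{-1/2}$. In large funnels with $0<\theta<\theta_c$, a gender gap in correlation of order $1/\log(n_a/n_h)$ changes the hiring odds by a constant factor.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the results and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Related Work

The closest papers are the two just described. Both also sign the effect of a gender difference $\delta$ in correlation. The 2023 paper signs the effect of pool size as well, and treats the Gaussian copula and longer shortlists by simulation. More recently, Parasurama and Ipeirotis (2026) find a critical level of agreement above which screening can reduce the *quality* of the selected candidates. Their threshold is the ratio of the two evaluators' accuracies. Ours concerns group composition and depends only on the sizes of the three stages.

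Other models of shortlist policies study different mechanisms. Kleinberg and Raghavan (2018) analyze the Rooney Rule with a biased evaluator. Emelianov et al. (2020) and Fershtman and Pavan (2021) allow the precision of evaluations to vary by group. In personnel psychology, Sackett and Roth (1996) simulate minority hiring under multistage rules, including within-group norming. De Corte et al. (2006) give an analytical method for computing the adverse impact of a given multistage design.

In statistical terms, the manager's scores of the shortlisted candidates are concomitants of order statistics. Nagaraja and David (1994) study their maximum. Joshi and Nagaraja (1995) and Chin et al. (2019) ask when a shortlist retains a top candidate. These papers consider a single population.

The theory of Gaussian extremes anticipates two features of our results. First, the joint normal tail changes form when one of its two constraints stops binding (Savage 1962; Hashorva and Hüsler 2003), and $\theta_c$ corresponds to this known boundary. Second, Wadsworth and Tawn (2013) show, under smoothness conditions, that a joint tail probability responds to threshold shifts along a ray as a power law. The limit of our $1-\kappa$ is such a power. What we add is an estimate with an error rate that is uniform across the boundary and down to $\theta=0$. We also carry it over to hiring by rank, where all cutoffs are random and there may be only one hire.

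## 3 Model

A firm has $n_a$ applicants, of whom $a_g=p_gn_a$ belong to group $g$. Each applicant has a screening score $Q^S$ and a hiring manager score $Q^H$. The score pairs are independent across applicants and identically distributed. The algorithm fills $n_s$ shortlist places by taking the $k_g=s_gn_s$ applicants with the highest $Q^S$ from each group $g$. The manager hires the $n_h\ge1$ shortlisted candidates with the highest $Q^H$.

Let $P_g$ be the expected share of hires from group $g$. When $n_h=1$, this is the probability that the hire belongs to $g$. Without quotas, symmetry would give $P_g=p_g$. The *parity case* has two groups $f$ and $m$, with $p_f=p<1/2$ and $s_f=s_m=1/2$.

We assume throughout that, for a fixed $\eta>0$ and all $g$,

$$
p_g\ge\eta,\qquad s_g\ge\eta,\qquad k_g\le a_g/2,\qquad n_h\le n_s/2. \tag{3.1}
$$

Positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\eta$ unless stated otherwise. In the parity case they depend only on $p$.

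**Table 1: Notation**

| Symbol | Definition |
|---|---|
| $\alpha,\ \beta$ | Selection rates $n_s/n_a$ and $n_h/n_s$ |
| $L_s,\ L_h,\ L$ | $\log(1/\alpha)$, $\log(1/\beta)$, and their sum $\log(n_a/n_h)$ |
| $\theta,\ \sigma$ | Correlation parameter and $\sqrt{1-\theta^2}$ |
| $\phi,\ \bar\Phi,\ \lambda$ | Standard normal density, upper tail, and hazard rate $\phi/\bar\Phi$ |
| $q(\ell)$ | The quantile $\bar\Phi^{-1}(e^{-\ell})$ |
| $r_g$ | Hiring probability $\beta P_g/s_g$ of a random shortlisted member of $g$ |

### 3.1 Dependency between the Two Scores

The scores follow a Gaussian copula with parameter $\theta\in[0,1]$. Only ranks matter, so we take

$$
Q^H=\theta Q^S+\sigma Z,
$$

with $Q^S$ and $Z$ independent standard normal variables. Sections 4.4 and 4.5 vary this assumption.

We use these standard properties of the normal hazard rate (Gordon 1941; Sampford 1953), where $x_+=\max\{x,0\}$:

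$$
0<\lambda'<1,\qquad x_+<\lambda(x)\le x_++1,\qquad \lambda(x)\le x+1/x\ \text{ for } x>0. \tag{3.2}
$$

Also $q'=1/\lambda(q)$, $q(\ell)\le\sqrt{2\ell}$, and $q(\ell)\sim\sqrt{2\ell}$ as $\ell\to\infty$.

### 3.2 Selection Intensities and the Weight $\kappa$

The selection intensities of the two stages are

$$
i_s=\lambda(q(L_s)),\qquad i_h=\lambda(q(L_h)).
$$

They are the means of the top fractions $\alpha$ and $\beta$ of a standard normal population. Under (3.1), both exceed $0.79$, and $i_s\asymp\sqrt{L_s}$ and $i_h\asymp\sqrt{L_h}$. Define

$$
K(x,y)=\frac{x}{x+\lambda(y-x)},\qquad
\kappa=K(\theta i_h,\sigma i_s)=\frac{\theta i_h}{\theta i_h+\lambda(\sigma i_s-\theta i_h)}. \tag{3.3}
$$

For $x,y>0$, differentiation and (3.2) give

$$
0<\frac{\partial\log K}{\partial\log x}\le1,\qquad -1\le\frac{\partial\log K}{\partial\log y}<0. \tag{3.4}
$$

In particular, $\kappa$ increases strictly with $\theta$.

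Let $M=\max\{\theta i_h,\sigma i_s\}$, which exceeds $1/2$. The denominator of $\kappa$ lies between $M$ and $M+1$. Therefore

$$
\frac{\kappa_0}{3}\le\frac{M}{M+1}\,\kappa_0\le\kappa\le\kappa_0,
\qquad\text{where }\ \kappa_0=\frac{\theta i_h}{M}=\min\Big\{1,\frac{\theta i_h}{\sigma i_s}\Big\}. \tag{3.5}
$$

## 4 Theoretical Results

We first reduce the problem to a comparison of two tail probabilities. We then study the correlation, the size of the applicant pool, and the difference in correlation between groups.

### 4.1 Shortlist Cutoffs and the Hiring Bar – A Baseline

The two lemmas of this section hold for any copula with positive joint upper tail probabilities, even one that differs between groups.

Let $\tau_g$ be the highest screening score among the members of group $g$ who are not shortlisted. Put $\ell_g=-\log\bar\Phi(\tau_g)$, and define

$$
G(\ell,y)=\Pr\big(Q^H>y\mid Q^S>q(\ell)\big),\qquad G_g(y)=G(\ell_g,y),\qquad \bar G=\sum_g s_gG_g .
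$$

**Lemma 1.** *Given the cutoffs, the shortlisted candidates, listed in random order within each group, are independent. Those in group $g$ have manager scores with survival function $G_g$. Moreover, $\xi_g=\ell_g-\log(a_g/k_g)$ satisfies $E[e^{|\xi_g|}]\le3$ and $E[\xi_g^2]\le2/k_g$.*

*Proof.* The first part is the usual conditional law of the observations above an order statistic. By the representation of Rényi (1953),

$$
\ell_g\overset{d}{=}\sum_{j=k_g+1}^{a_g}\frac{E_j}{j}, \tag{4.1}
$$

where the $E_j$ are independent standard exponentials. Hence $E[e^{\ell_g}]=a_g/k_g$ and $E[e^{-\ell_g}]=(k_g+1)/(a_g+1)\le2k_g/a_g$, which gives the first bound. The second follows because $\ell_g$ has variance at most $1/k_g$ and mean within $1/k_g$ of $\log(a_g/k_g)$. □

Now take any two groups and call them $f$ and $m$. Pick a random shortlisted member of each, with manager scores $Y_f$ and $Y_m$. Let $T$ be the $n_h$-th highest manager score on the shortlist once $Y_m$ is removed. This is the bar that $Y_m$ must clear. Let $B$ be the $n_h$-th highest once both are removed, with $B=-\infty$ if too few scores remain. Put

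$$
I=\log\frac{G_m(T)}{G_f(T)} .
$$

**Lemma 2.** *The hiring bar has tail probability of order $\beta$, and $I$ controls the ratio of the two hiring probabilities.*

*(a) Let $V$ be $\bar G(T)$ or $\bar G(B)$. Given the cutoffs, $\Pr(V\le\beta/u)\le1/u$ for $u\ge1$, and $\Pr(V>u\beta)\le e^{-u/8}$ for $u\ge4$.*

*(b) For every real $x$,*

$$
|r_f-e^{-x}r_m|\le Ce^{|x|}\beta\,\big\|\min\{1,|I-x|\}\big\|_2+E\Big[G_f(B)\sup_{y\ge B}|G_m(y)-G_f(y)|\Big]. \tag{4.2}
$$

*The last term is $O(\beta^2)$. In the parity case, if $\beta\to0$ and $I\to x$ in probability, then $P_f/P_m\to e^{-x}$.*

*Proof.* (a) For $v<1$, let $N(v)$ count the shortlisted candidates with $\bar G(Q^H)\le v$. Given the cutoffs, it is a sum of independent indicators with mean $n_sv$. The event $V\le v$ forces $N(v)\ge n_h$, so Markov's inequality gives the first bound. The event $V>v$ forces $N(v)\le n_h+1\le2n_h$, so Chernoff's inequality gives the second.

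(b) Condition on the cutoffs and the other $n_s-2$ scores. Let $A$ be the $(n_h-1)$-th highest of these scores, with $A=\infty$ if $n_h=1$. The bars for $Y_m$ and $Y_f$ are, respectively,

$$
T=\max\{B,\min\{A,Y_f\}\},\qquad T'=\max\{B,\min\{A,Y_m\}\}. \tag{4.3}
$$

Thus $r_m=E[G_m(T)]$ and $r_f=E[G_f(T')]$.

The conditional distribution functions of $T$ and $T'$ agree below $B$. At $y\ge B$ they differ by at most $|G_m(y)-G_f(y)|$. Integrating against the law with survival function $G_f$ shows that $|r_f-E[G_f(T)]|$ is at most the last term of (4.2).

Next, since $G_g\le\bar G/\eta$,

$$
|G_f(T)-e^{-x}G_m(T)|\le e^{|x|}\eta^{-1}\bar G(T)\min\{1,|I-x|\}.
$$

Part (a) gives $\|\bar G(T)\|_2\le C\beta$, so the Cauchy–Schwarz inequality yields (4.2). Its last term is at most $\eta^{-2}E[\bar G(B)^2]=O(\beta^2)$. The final claim follows from $r_g=2\beta P_g$ and $P_f+P_m=1$. □

### 4.2 Correlation between the Two Scores – $\theta$

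Let $\gamma(\ell,y)=\partial_\ell\log G(\ell,y)$. This measures how fast a shortlisted candidate's chance of clearing the bar $y$ grows as screening becomes stricter. By definition,

$$
I=\int_{\ell_f}^{\ell_m}\gamma(\ell,T)\,d\ell. \tag{4.4}
$$

**Lemma 3.** *Let $0<\theta<1$. Write $\tau=q(\ell)$, $w=(y-\theta\tau)/\sigma$ and $z=\bar\Phi^{-1}(G(\ell,y))$. Then:*

*(a) $\gamma=1-\bar\Phi(w)/G\in(0,1)$, and hence $w>z$.*

*(b) $\displaystyle\frac{\theta\lambda(w)}{\lambda(\sigma\lambda(\tau)-\theta w)}\le\frac{\gamma}{1-\gamma}\le\frac{\theta\lambda(w)}{\lambda(\sigma\tau-\theta w)}$.*

*(c) $\displaystyle\gamma\le\frac{\theta\lambda(z)}{\sigma\lambda(\tau)}$.*

*(d) If $\tau,z\ge2$ and $z'=z+2(\log z)/z$, then $\displaystyle K(\theta z,\sigma\lambda(\tau))\le\gamma\le\frac{K(\theta\lambda(z'),\sigma\tau)}{1-z^{-2}}$.*

The proof is in Appendix A.1. We can now state the main result.

**Proposition 1.** *The expected share of hires is approximately a normalized geometric mean of the applicant share and the shortlist share. Under the Gaussian copula and (3.1), for every $\theta\in[0,1]$ and every group $g$,*

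$$
\left|P_g-\frac{p_g^{\kappa}s_g^{1-\kappa}}{\sum_jp_j^{\kappa}s_j^{1-\kappa}}\right|\le C\kappa\varepsilon,
\qquad\text{where }\ \varepsilon=\frac1{L_s}+\frac{\log(2+L_h)}{L_h}. \tag{4.5}
$$

*Here $\kappa$ is given by (3.3), and $C$ depends only on $\eta$.*

The proof is in Appendix A.2, and its outline is as follows. The cutoff $\ell_g$ is close to $L_s+\log(p_g/s_g)$. Near the hiring bar, $\gamma$ is close to $\kappa$. So (4.4) makes $r_g$ nearly proportional to $(p_g/s_g)^\kappa$.

**Corollary.** *In the parity case, uniformly in $\theta\in[0,1]$,*

$$
\frac12-P_f=\frac{1+O(\varepsilon)}{2}\,\tanh\!\Big(\frac\kappa2\log\frac{1-p}{p}\Big). \tag{4.6}
$$

This follows from (4.5) because the hyperbolic tangent has order $\kappa$. The error is thus a *relative* error in the distance from parity, however small that distance is.

To describe the threshold, call a sequence of funnels *selective with critical correlation $\theta_c\in(0,1)$* if

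$$
L\to\infty\qquad\text{and}\qquad L_s/L\to\theta_c^2 .
$$

The number of hires may stay equal to one along the sequence. Put $\sigma_c=\sqrt{1-\theta_c^2}$.

**Proposition 2.** *The effect of parity vanishes at the critical correlation. Consider the parity case under the Gaussian copula, with $p$ fixed, along a selective sequence.*

*(a) For fixed $0\le\theta<\theta_c$,*

$$
P_f\to\frac{p^{\kappa_*}}{p^{\kappa_*}+(1-p)^{\kappa_*}}>p,\qquad\text{where }\ \kappa_*=\frac{\theta\sigma_c}{\sigma\theta_c}<1 .
$$

*(b) If $\theta$ varies so that $\sigma i_s-\theta i_h\to x\in\mathbb R$, then $\theta\to\theta_c$ and*

$$
P_f-p\sim p(1-p)\log\Big(\frac{1-p}{p}\Big)\,\frac{\lambda(x)}{\theta_c\sigma_c\sqrt{2L}} .
$$

*(c) For fixed $\theta_c<\theta<1$,*

$$
P_f-p=\Big(\frac{n_a}{n_h}\Big)^{-\frac{(\theta-\theta_c)^2}{1-\theta^2}+o(1)} .
$$

*Proof.* Along the sequence, $i_s\sim\theta_c\sqrt{2L}$, $i_h\sim\sigma_c\sqrt{2L}$ and $\varepsilon=o(L^{-1/2})$. In (a), equation (3.5) gives $\kappa\to\kappa_*$, and Proposition 1 applies.

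In (b), dividing the hypothesis by $\sqrt{2L}$ shows that $\theta\to\theta_c$. Then (3.3) gives $1-\kappa\sim\lambda(x)/(\theta_c\sigma_c\sqrt{2L})$. Expanding the formula in (4.5) at $\kappa=1$ proves the claim.

The gain in (c) is smaller than the error term of (4.5) and needs a separate argument. It is given in Appendix A.3. □

Above $\theta_c$, the manager's favorite applicants in the whole pool almost always clear the cutoffs of both groups. The extra women brought in by the quota are then almost never hired.

### 4.3 Size of the Applicant Pool

The relative error in (4.6) need not be small when $n_s/n_h$ is bounded. The order of magnitude is nevertheless always correct.

**Proposition 3.** *The distance from parity has order $\kappa$. In the parity case, under the Gaussian copula and (3.1), for every $\theta\in[0,1]$,*

$$
\frac12-P_f\asymp\min\left\{1,\ \frac{\theta}{\sqrt{1-\theta^2}}\sqrt{\frac{\log(n_s/n_h)}{\log(n_a/n_s)}}\right\},
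$$

*with constants that depend only on $p$. At $\theta=1$ the right side is read as $1$.*

The proof is in Appendix A.4. The result includes the original setting $n_s=2$, $n_h=1$. For fixed $n_s$, $n_h$ and $0<\theta<1$, a growing pool brings $P_f$ to one half, but only at the rate $(\log n_a)^{-1/2}$.

### 4.4 The Case of Unequal Correlations – $\delta$

Now let the Gaussian correlation be $\theta$ for men and $\theta-\delta$ for women. The marginal score distributions remain the same in both groups.

**Proposition 4.** *A small gap in correlation matters below the threshold. Consider the parity case, with $p$ fixed, along a selective sequence.*

*(a) If $\theta\in(0,\theta_c)$ is fixed and $\delta L\to x\in\mathbb R$, then*

$$
\log\frac{P_f}{1-P_f}\to\kappa_*\log\frac{p}{1-p}-\frac{2(1-\kappa_*)\theta_c\sigma_c}{\sigma}\,x .
$$

*(b) Let $0\le\theta-\delta<\theta<1$ be fixed. Then $P_f\to0$ if $\theta-\delta<\theta_c$, and $P_f\to p$ if $\theta-\delta>\theta_c$.*

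The proof is in Appendix A.5.

### 4.5 The Case of Mixture Dependency

Under mixture dependency, $Q^H$ equals $Q^S$ with probability $\theta$. Otherwise it is an independent draw from the same distribution.

**Proposition 5.** *Under mixture dependency, the critical correlation is zero. In the parity case with $p$ and $\theta\in(0,1]$ fixed, $P_f\to p$ whenever $\alpha\to0$ and $\beta\to0$.*

*Proof.* Here $G_g(y)=\theta\min\{1,e^{\ell_g}\bar\Phi(y)\}+(1-\theta)\bar\Phi(y)$. By Lemma 2(a), $G_g(T)\to0$ in probability. So, with probability tending to one, $e^{\ell_g}\bar\Phi(T)<1$ for both groups, and then

$$
e^I=\frac{\theta e^{\ell_m}+1-\theta}{\theta e^{\ell_f}+1-\theta}.
$$

By Lemma 1, this tends to $(1-p)/p$ in probability. Lemma 2(b) completes the proof. □

The two dependency structures therefore predict different magnitudes. They also differ for a shortlist of two. There, equation (A.2) of Parasurama and Ipeirotis (2023) has the large-pool limit $\frac12-\theta^2(\frac12-p)$, whereas the Gaussian limit is $\frac12$ for every $\theta<1$.

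### 4.6 Implications for Algorithmic Design

**Choosing the quota.** Take two groups, the Gaussian copula and a selective sequence, and give women a fixed shortlist share $s\in(0,1)$. For $\theta<\theta_c$, Proposition 1 gives $P_f\to1/2$ exactly when

$$
\frac{s}{1-s}=\Big(\frac{1-p}{p}\Big)^{\kappa_*/(1-\kappa_*)} .
$$

The required share tends to one as $\theta$ approaches $\theta_c$. For $\theta\ge\theta_c$ we have $\kappa\to1$, so every fixed quota gives $P_f\to p$.

**Choosing the shortlist size.** The inequality $\theta^2<L_s/L$ is equivalent to

$$
n_s<n_a^{1-\theta^2}n_h^{\theta^2}.
$$

On a logarithmic scale, this bounds how many candidates a firm can interview before a balanced shortlist stops affecting its hires.

**An illustration.** Parasurama and Ipeirotis (2023, Table 6) use $n_a=233$, $n_s=36$, $n_h=7$, $\theta=0.56$ and $p=0.3$. These values give $i_s\approx1.54$, $i_h\approx1.42$ and $\kappa\approx0.41$. The formula in (4.5) predicts a female share of $0.41$, and their Gaussian simulation reports $0.40$. We have not computed the constant $C$, so this agreement is an illustration and not a certified bound.

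## 5 Discussion and Conclusion

In the Gaussian model with two selective stages, one number describes how much of a shortlist quota survives the manager's choice. On the log-odds scale, the surviving fraction is approximately $1-\kappa$. A firm can compute it from its two selection rates and the correlation between its evaluators.

This has two consequences for evaluating a policy. First, a correlation cannot be judged high or low without knowing the sizes of the stages. The same $\theta$ can leave parity nearly intact with a short shortlist and remove its effect with a long one. Second, a balanced shortlist followed by unchanged hiring is consistent with an unbiased manager who agrees only moderately with the algorithm.

The results have limits. The constants are not explicit, and the error bound decays logarithmically. Proposition 1 concerns magnitudes, so it ranks two values of $\theta$ only when the formula separates them by more than the error term. Proposition 5 shows that the threshold depends on the copula, which should therefore be checked in the upper tail before the formula is applied.

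### Future Work

Lemma 2 is not specific to Gaussian scores, so other dependency structures can be studied by finding an analogue of Lemma 3. Useful numerical constants in (4.5) would allow guarantees for small funnels. It would also be natural to extend the formula to several interview rounds with different evaluators.

# Appendix

## A Proofs

### A.1 Sensitivity to the Screening Cutoff

*Proof of Lemma 3.* We have

$$
G=e^\ell\int_\tau^\infty\phi(x)\,\bar\Phi\Big(\frac{y-\theta x}{\sigma}\Big)dx .
$$

Differentiate, using $d\tau/d\ell=1/\lambda(\tau)$. Then integrate by parts and substitute $x=\tau+\sigma u$. This gives

$$
\partial_\ell G=G-\bar\Phi(w)=\theta\int_0^\infty\phi(w-\theta u)\,\frac{\bar\Phi(\tau+\sigma u)}{\bar\Phi(\tau)}\,du, \tag{A.1}
$$

which proves (a).

Dividing (A.1) by $\bar\Phi(w)$ gives

$$
\frac{\gamma}{1-\gamma}=\theta\lambda(w)\int_0^\infty\exp\Big(\theta wu-\frac{\theta^2u^2}{2}-\int_0^{\sigma u}\lambda(\tau+v)\,dv\Big)du .
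$$

By (3.2), $\tau+v\le\lambda(\tau+v)\le\lambda(\tau)+v$ for $v\ge0$. Part (b) now follows from $\theta^2+\sigma^2=1$ and the identity $\int_0^\infty e^{-bu-u^2/2}du=1/\lambda(b)$, valid for all real $b$.

For (c), insert $\bar\Phi(\tau+\sigma u)\le\phi(\tau+\sigma u)/\lambda(\tau)$ into (A.1):

$$
\partial_\ell G\le\frac{\theta}{\sigma\lambda(\tau)}E\Big[\phi\Big(\frac{y-\theta Q^S}{\sigma}\Big)\Bigm|Q^S>\tau\Big]\le\frac{\theta\,\phi(z)}{\sigma\lambda(\tau)} .
$$

The last step is Jensen's inequality for $\phi\circ\bar\Phi^{-1}$, which is concave because its derivative $\bar\Phi^{-1}$ is decreasing. Divide by $G=\bar\Phi(z)$.

The lower bound in (d) follows from (b) and $\lambda(w)>w>z$. For the upper bound, (b) and $\lambda(w)>w$ give

$$
\gamma\le K(\theta\lambda(w),\sigma\tau)
$$

at every $y$. This suffices if $w\le z'$. If $w>z'$, put $y'=\theta\tau+\sigma z'$, so that $y'<y$. By (a),

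$$
1-\gamma(\ell,y')=\frac{\bar\Phi(z')}{G(\ell,y')}\le\frac{\bar\Phi(z')}{\bar\Phi(z)}\le e^{-z(z'-z)}=z^{-2}.
$$

Hence $K(\theta\lambda(z'),\sigma\tau)\ge\gamma(\ell,y')\ge1-z^{-2}$. The claimed upper bound is then at least one, so it holds. □

### A.2 The Geometric-Mean Law

*Proof of Proposition 1.* Ties have probability zero, so $P_g$ is continuous in $\theta$. We may therefore assume $0<\theta<1$. Fix two groups $f$ and $m$, put $\tau_0=q(L_s)\ge0$, and define

$$
W=1+\Big|\log\frac{\bar G(T)}{\beta}\Big|+\sum_g\Big(|\ell_g-L_s|+i_s|\tau_g-\tau_0|\Big).
$$

**Step 1: $E[W^6]\le C$.** There are at most $1/\eta$ groups. Lemma 2(a) controls the term involving $T$. Lemma 1 controls $|\ell_g-L_s|$, since $|\log(a_g/k_g)-L_s|\le\log(1/\eta)$.

It remains to control $i_s|\tau_g-\tau_0|$. For $u\ge0$ we have $\lambda(u)\ge(1+u)/3$. So

$$
|\ell_g-L_s|\ge\Big|\int_{\tau_0}^{(\tau_g)_+}\lambda(u)\,du\Big|\ge c\,i_s\,|(\tau_g)_+-\tau_0| .
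$$

For the negative part of $\tau_g$, we have for $x\ge0$

$$
\Pr(\tau_g<-x)\le\min\{Ce^{-L_s},\,2\bar\Phi(x)\}\le Ce^{-L_s/2}\,\bar\Phi(x)^{1/2}.
$$

The first bound in the minimum is Markov's inequality for $e^{-\ell_g}$. The second is Markov's inequality for the number of scores below $-x$, which must be at least $a_g/2$. Since $i_s\le C\sqrt{L_s}$, the variable $i_s(-\tau_g)_+$ has a bounded sixth moment.

**Step 2: bounds that always hold.** Let $J$ be the smallest interval containing all the $\ell_g$. Since $0<\gamma<1$, every $\ell\in J$ satisfies

$$
|\ell-L_s|\le W,\qquad|\log G(\ell,T)+L_h|\le W,\qquad G(\ell,y)\le\bar G(y)/\eta\ \text{ for all } y. \tag{A.2}
$$

Lemma 3(c) and $d\ell=\lambda(\tau)\,d\tau$ give $\gamma\,d\ell\le(\theta/\sigma)\lambda(z)\,d\tau$. Also $\lambda(z)\le1+\sqrt{2\log(1/G)}$, which is at most $Ci_h\sqrt W$ when $y=T$. Hence, by (4.4) and (3.5),

$$
|I|\le\min\Big\{W,\ C\frac{\theta i_h}{\sigma i_s}W^{3/2}\Big\}\le C\kappa W^2. \tag{A.3}
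$$

Integrate $\partial_\ell G=\gamma G$ in the same two ways, using $G\lambda(z)\le C\sqrt G$. For every $y$, this gives

$$
|G_m(y)-G_f(y)|\le CW\sqrt{\bar G(y)}\,\min\Big\{1,\frac{\theta}{\sigma i_s}\Big\}\le C\kappa W\sqrt{\bar G(y)} .
$$

By Step 1, Lemma 2(a) and the Cauchy–Schwarz inequality, the last term of (4.2) is therefore at most

$$
C\kappa\,E\big[W\bar G(B)^{3/2}\big]\le C\kappa\beta^{3/2}. \tag{A.4}
$$

**Step 3: $\gamma$ is close to $\kappa$.** Suppose first that $W\le\min\{L_s,L_h\}/10$. Take $\ell\in J$ and $y=T$. By (A.2), $\ell$ and $-\log G$ are within 10% of $L_s$ and $L_h$, respectively. Both are at least $9$, so $\tau,z\ge2$.

For $u\ge9$ we have $(\log q)'(u)\le C/u$, and for $x>0$ we have $0\le\log(\lambda(x)/x)\le x^{-2}$. It follows that

$$
\Big|\log\frac{\tau}{i_s}\Big|+\Big|\log\frac{\lambda(\tau)}{i_s}\Big|\le\frac{CW}{L_s},
\qquad
\Big|\log\frac{z}{i_h}\Big|+\Big|\log\frac{\lambda(z')}{i_h}\Big|+\frac1{z^2}\le C\,\frac{W+\log L_h}{L_h}.
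$$

Both right sides are bounded by a constant and by $CW\varepsilon$. Lemma 3(d) and (3.4) then give $|\log(\gamma/\kappa)|\le C\min\{1,W\varepsilon\}$, and so $|\gamma-\kappa|\le C\kappa W\varepsilon$. By (4.4),

$$
|I-\kappa(\ell_m-\ell_f)|\le C\kappa W^3\varepsilon. \tag{A.5}
$$

If instead $W>\min\{L_s,L_h\}/10$, then $W\varepsilon\ge c$, and (A.5) follows from (A.3). Thus (A.5) always holds.

**Step 4: conclusion.** Put $d=\log(p_m/s_m)-\log(p_f/s_f)$, so that $|d|\le2\log(1/\eta)$. By Lemma 1,

$$
\|\ell_m-\ell_f-d\|_2\le C/\sqrt{n_s}\le C\sqrt\beta\le C\varepsilon .
$$

Together with (A.5) and Step 1, this gives $\|I-\kappa d\|_2\le C\kappa\varepsilon$. Apply (4.2) with $x=\kappa d$, and use (A.4):

$$
|r_f-e^{-\kappa d}r_m|\le C\kappa\varepsilon\beta .
$$

Let $u_g=(p_g/s_g)^\kappa\asymp1$. The two groups were arbitrary, so all the ratios $r_g/u_g$ agree up to $O(\kappa\varepsilon\beta)$. Since $\sum_gs_gr_g=\beta$, each of them equals $\beta/\sum_js_ju_j+O(\kappa\varepsilon\beta)$. Substituting into $P_g=s_gr_g/\beta$ proves (4.5). □

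### A.3 Correlation above the Threshold

*Proof of Proposition 2(c).* In this proof, constants may also depend on $\theta$ and $\theta_c$. Call a probability *negligible* if it is $o(e^{-NL})$ for every fixed $N$. Put $k=n_s/2$. Since $k\ge e^{L_h}/2$, it grows at least exponentially in $L$.

**Upper bound.** Let $\mathcal H$ be the set of the $n_h$ applicants with the highest $Q^H$ in the whole pool. Its expected female share is $p$, and every shortlisted member of $\mathcal H$ is hired. So $|P_f-p|$ is at most the expected fraction of $\mathcal H$ that is not shortlisted.

Put $y_0=q(L-2\log L)$ and $x_0=q(L_s+\log4)$. The number of applicants with $Q^H>y_0$ is binomial with mean $L^2n_h$. The number with $Q^S>x_0$ is binomial with mean $k/2$. By Chernoff's inequality, except with negligible probability, the first number is at least $n_h$ and the second is at most $k$. In that case all of $\mathcal H$ has $Q^H>y_0$, and everyone with $Q^S>x_0$ is shortlisted. Up to a negligible term,

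$$
|P_f-p|\le L^2\Pr(Q^S\le x_0\mid Q^H>y_0)\le L^2\,\bar\Phi\Big(\frac{\theta y_0-x_0}{\sigma}\Big). \tag{A.6}
$$

Since $y_0\sim\sqrt{2L}$ and $x_0\sim\theta_c\sqrt{2L}$, the right side is $\exp(-L(\theta-\theta_c)^2/\sigma^2+o(L))$.

**Lower bound.** Let $\pi_g$ be the probability that a given applicant from group $g$ is hired. Then $P_g=p_ge^L\pi_g$, so

$$
P_f-p=p(1-p)\,e^L(\pi_f-\pi_m). \tag{A.7}
$$

Set aside one applicant from each group. Let $t_g$ be the $k$-th highest screening score among the remaining members of $g$. The $k-1$ members above $t_g$ are certain to be shortlisted, and we call these $2k-2$ people the *core*. The last place in group $g$ goes to the set-aside applicant or to the candidate at $t_g$, whichever has the higher screening score.

In this proof, $B$ and $A$ denote the $n_h$-th and $(n_h-1)$-th highest manager scores in the core, with $A=\infty$ if $n_h=1$. Condition on $t_f$, $t_m$ and the scores of the core. The holder of the last place in group $g$ has a manager score distributed as

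$$
U_g=\theta\max\{X',t_g\}+\sigma Z',
$$

where $X'$ and $Z'$ are independent standard normals. Use the same $X'$ and $Z'$ for both groups, and put $T_g=\max\{B,\min\{A,U_g\}\}$. Let $(X,Y)$ be an independent score pair. The conditional hiring probabilities of the set-aside woman and man differ by

$$
\Delta=\Pr(X>t_f,\ Y>T_m)-\Pr(X>t_m,\ Y>T_f),
$$

and $\pi_f-\pi_m=E[\Delta]$. When $t_f<t_m$ we have $T_f\le T_m$, and so

$$
\Delta=\Pr(t_f<X\le t_m,\ Y>T_m)-\Pr(X>t_m,\ T_f<Y\le T_m).
$$

Put $\psi(x)=\bar\Phi((B-\theta x)/\sigma)$ and $H=\Pr(Y>B\mid X>t_m)$. The function $\psi$ is increasing, so $\psi(t_m)\le H$ and $\Pr(U_m>B)\le H$. Thus $T_m=B$ with probability at least $1-H$. Also, $T_f\ne T_m$ requires $X'<t_m$ and $\theta t_m+\sigma Z'>B$, which has probability at most $\psi(t_m)$. By independence,

$$
\Delta\ge\big(\bar\Phi(t_f)-\bar\Phi(t_m)\big)\,\psi(t_f)\,(1-H)-\bar\Phi(t_m)\,H\,\psi(t_m). \tag{A.8}
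$$

The following three statements hold except with negligible probability.

1. $\bar\Phi(t_g)=(1+O(k^{-1/4}))\,k/a_g$ for both groups. This is Chernoff's inequality for a uniform order statistic, with failure probability at most $Ce^{-c\sqrt k}$.
2. $H\le L^2\beta$. Given $t_m$, the $k-1$ men in the core are independent draws conditioned on $Q^S>t_m$. The number of them whose manager score lies in the top fraction $L^2\beta$ of its conditional law is binomial, with mean at least $L^2n_h/4$. The claim holds once this number reaches $n_h$.
3. $B\le L^{3/4}$. Markov's inequality, applied to the whole pool, gives $\Pr(B>y)\le e^L\bar\Phi(y)$ for every $y$.

Suppose all three hold and $L$ is large. Then $\bar\Phi(t_f)-\bar\Phi(t_m)\asymp\bar\Phi(t_m)\asymp\alpha$ and $0<t_m-t_f\le CL^{-1/2}$. Therefore

$$
\log\frac{\psi(t_m)}{\psi(t_f)}\le\frac\theta\sigma(t_m-t_f)\,\lambda\Big(\frac{B-\theta t_f}{\sigma}\Big)\le CL^{1/4}.
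$$

Since $H\le e^{-cL}$, the first term of (A.8) dominates the second, and $\Delta\ge\alpha\,\psi(t_m)\,e^{-o(L)}>0$.

The bound in item 3 also shows that $B\le q(L+\log2)$ with probability at least $1/2$. When this holds as well,

$$
\psi(t_m)\ge\exp\big(-L(1-\theta\theta_c)^2/\sigma^2-o(L)\big).
$$

On the negligible exceptional event we use $\Delta\ge-1$. Taking expectations and applying (A.7),

$$
P_f-p\ge\exp\Big(L\Big[1-\theta_c^2-\frac{(1-\theta\theta_c)^2}{\sigma^2}\Big]-o(L)\Big).
$$

The bracket equals $-(\theta-\theta_c)^2/\sigma^2$, which matches the upper bound. □

### A.4 Size of the Applicant Pool

*Proof of Proposition 3.* By (3.5), it suffices to show that $\frac12-P_f\asymp\kappa_0$. By continuity, we may assume $0<\theta<1$. The upper bound follows from (4.6), because $\varepsilon$ is bounded under (3.1).

For the lower bound, let $\mu(u,v)$ be the expected male share of hires given $(\ell_f,\ell_m)=(u,v)$. It is nondecreasing in $v$ by Lemma 3(a), and $\mu(u,v)+\mu(v,u)=1$ by symmetry. By (4.1), we may write $\ell_m=\ell'+D$. Here $\ell'$ is a copy of $\ell_f$, $D=\sum_{j=a_f+1}^{a_m}E_j/j$, and $\ell_f,\ell',D$ are independent. Thus

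$$
\tfrac12-P_f=E\big[\mu(\ell_f,\ell'+D)-\mu(\ell_f,\ell')\big], \tag{A.9}
$$

and the integrand is nonnegative.

Put $b=(1-2p)/4$. We have $E[D]\ge4b$ and $E[D^2]\le2E[D]^2$, so the Paley–Zygmund inequality gives $\Pr(D\ge2b)\ge1/8$. By Lemma 1 and the pigeonhole principle, some interval of length $b$ within distance $C$ of $L_s$ contains $\ell_f$ with probability at least $c$.

Hence, with probability bounded below, $\ell'$ and $\ell_f$ both lie in that interval, $\ell'\le\ell_f$, and $D\ge2b$. On this event the integrand of (A.9) is at least $\mu(\ell_f,\ell_f+b)-\frac12$. It remains to prove that

$$
\mu(u,u+b)-\tfrac12\ge c\kappa_0\qquad\text{for }0<u\le L_s+C. \tag{A.10}
$$

Condition on the cutoffs $(u,u+b)$, and write $\mu=\mu(u,u+b)$. We may assume $\mu\le3/4$, since otherwise (A.10) is immediate. In (4.3), $T'$ is stochastically larger than $T$. So

$$
4\beta\big(\mu-\tfrac12\big)=E[G_m(T)]-E[G_f(T')]\ge E\big[G_m(T)(1-e^{-I})\big], \tag{A.11}
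$$

where $I\ge0$.

Now $E[G_m(T)]=2\beta\mu\le3\beta/2$, so $\Pr(G_m(T)>7\beta/4)\le6/7$. Since $G_m\ge\bar G$, Lemma 2(a) gives $\Pr(G_m(T)\le\beta/14)\le1/14$. With probability at least $1/14$, therefore,

$$
\beta/14<G_m(T)\le7\beta/4\le7/8 .
$$

On this event, take $\ell\in[u,u+b]$ and $y=T$. Then $w>z\ge\bar\Phi^{-1}(7\beta/4)>-2$, which implies $\lambda(w)\ge ci_h$. Also $\lambda(\tau)\le Ci_s$. Lemma 3(b) and (3.2) give

$$
\frac{\gamma}{1-\gamma}\ge\frac{c\,\theta i_h}{C\sigma i_s+3}\ge c\,\frac{\theta i_h}{M}=c\kappa_0 .
$$

Thus $I\ge c\kappa_0$ on this event, and (A.11) yields (A.10). □

### A.5 Unequal Correlations

*Proof of Proposition 4.* Write $G(\ell,y;\vartheta)$ to display the correlation. By Plackett (1954), the derivative of a standard bivariate normal orthant probability with respect to the correlation equals the density at the corner of the orthant. Together with Lemma 3(a), this gives

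$$
\partial_\vartheta\log G=\frac{\lambda(\tau)\,\lambda(w)\,(1-\gamma)}{\sqrt{1-\vartheta^2}}>0, \tag{A.12}
$$

where $w$ and $\gamma$ are evaluated at $\vartheta$.

(a) Fix $v>0$ close enough to $\sigma_c$ that $\theta v<\sigma\theta_c$. Take any sequence with $\ell/L\to\theta_c^2$, $\vartheta\to\theta$ and $y/\sqrt{2L}\to\theta\theta_c+\sigma v$. Then $\tau\sim\theta_c\sqrt{2L}$ and $w\sim v\sqrt{2L}$. Parts (a) and (b) of Lemma 3 give

$$
\gamma\to\frac{\theta v}{\sigma\theta_c}<1,\qquad G=\frac{\bar\Phi(w)}{1-\gamma}=e^{-(v^2+o(1))L}. \tag{A.13}
$$

By Lemmas 1 and 2(a), the following limits hold in probability:

$$
\ell_g/L\to\theta_c^2,\qquad\ell_m-\ell_f\to\log\frac{1-p}{p},\qquad-\frac{\log\bar G(T)}{L}\to\sigma_c^2 .
$$

The function $G$ decreases in $y$. Applying (A.13) with $v$ on either side of $\sigma_c$ therefore shows that $T/\sqrt{2L}\to\theta\theta_c+\sigma\sigma_c$ in probability.

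Now decompose

$$
I=\int_{\ell_f}^{\ell_m}\gamma(\ell,T;\theta)\,d\ell+\int_{\theta-\delta}^{\theta}\partial_\vartheta\log G(\ell_f,T;\vartheta)\,d\vartheta .
$$

Because (A.13) holds along every sequence of the stated kind, it applies uniformly over both ranges of integration, with $v=\sigma_c$. The first integrand tends to $\kappa_*$. By (A.12), the second is asymptotic to $2L\theta_c\sigma_c(1-\kappa_*)/\sigma$. Hence

$$
I\to\kappa_*\log\frac{1-p}{p}+\frac{2(1-\kappa_*)\theta_c\sigma_c}{\sigma}\,x
$$

in probability, and Lemma 2(b) gives the claim.

(b) By (A.12) and Lemma 1, $P_f$ is nondecreasing in the women's correlation and nonincreasing in the men's.

Suppose $\theta-\delta<\theta_c$, and choose $\theta'$ strictly between $\theta-\delta$ and $\min\{\theta,\theta_c\}$. For any fixed $x>0$ and large $L$, $P_f$ is at most its value when men have correlation $\theta'$ and women have correlation $\theta'-x/L$. Applying (a) and then letting $x\to\infty$ gives $P_f\to0$.

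Suppose $\theta-\delta>\theta_c$. The manager scores in the whole pool are still independent and identically distributed. So the argument for (A.6) applies, with each applicant's own correlation. Both correlations exceed $\theta_c$, and hence $P_f\to p$. □
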